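# The complexity of matched-filtering and the doubling dimension of Bloch response manifolds in Magnetic Resonance Fingerprinting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnetic Resonance Fingerprint (MRF) reconstruction repeatedly projects voxel signals onto the cone of Bloch responses. Tree searches accelerate this step on the premise that the responses have a doubling dimension comparable to the number of tissue parameters. We show that this premise fails in general, and that fast global projection is possible without it.

Consider $L$ frames, a fixed number of dissipative parameters (such as relaxation rates) and a fixed number $q$ of conservative ones (such as the fields $B_0,B_1$). Assume bounded dynamics per frame, a state of fixed dimension, and an inverse-polynomial signal level and accuracy. For every excitation we project onto the continuous cone, without a dictionary, in time $\tilde O(L^{\max(1,q)})$. Under the Strong Exponential Time Hypothesis this exponent is optimal in the worst case, even with polynomial preprocessing. For a single spin driven by non-degenerate pulses with independent random signs, the time drops to $\tilde O(L^{\max(1,q/2)})$ with high probability.

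Dictionaries with inverse-polynomially separated atoms have doubling dimension at most $q\log_2L+O(\log\log L)$, and the same randomization halves the leading term. For non-relaxing spins the first leading term is attained in the worst case, and the second by i.i.d. flip angles with $q=1$.

## 1. Introduction

Quantitative MRI estimates physical properties of tissue, such as the relaxation times $T_1,T_2$, along with the off-resonance $B_0$ and the transmit field $B_1$. MRF [2] encodes all of them in one transient response of $L$ frames. The parameters are decoded by *matched-filtering*, that is, by finding the simulated response which best fits a voxel's signal. Iterative methods such as BLIP [3] solve this non-convex problem for every voxel at every iteration. With a dictionary of $d$ responses an exhaustive match costs $O(Ld)$, and $d$ grows exponentially with the number of parameters.

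Davies *et al.* [3] suggested that cover trees would reduce this cost to $O(L\log(1/\epsilon))$ at accuracy $\epsilon$, making it comparable to a fast transform. Golbabaee, Chen, Wiaux and Davies developed the idea into the CoverBLIP algorithm [1]. Their complexity bound needs the doubling dimension of the Bloch responses to be of the order of the number of parameters, a property which they explicitly leave unproved. Two questions therefore remain. What is this dimension? And can a globally optimal match be computed at the cost of a fast transform?

We answer both questions by separating the parameters which damp the magnetization (*dissipative*) from those which rotate it (*conservative*). Our results concern models with a fixed number of parameters, a state of fixed dimension, bounded dynamics per frame and a non-vanishing signal. Up to factors polylogarithmic in $L$, the accuracy and the signal level, we prove the following.

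- **Dissipative parameters do not affect the exponent.** With $q$ conservative parameters, global matched-filtering takes time $L^{\max(1,q)}$. For the $(T_1,T_2,B_0)$ model of [1, 2] this is near-linear, for every excitation.
- **The exponent is optimal under SETH.** In particular, adding $B_1$ makes the worst case essentially quadratic, and no data structure built in polynomial time avoids this.
- **Random excitation replaces $q$ by $q/2$.** For a single spin it suffices to give non-degenerate flip angles independent random signs. The $(T_1,T_2,B_0,B_1)$ model is then matched in near-linear time with high probability.
- **The doubling dimension is not bounded in terms of the number of parameters.** For i.i.d. flip angles and non-relaxing spins, off-resonance alone produces doubling dimension $(\frac12+o(1))\log_2L$ and numerical rank $\sqrt L$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the algorithm and its consequence for reconstruction. Section 5 treats the geometry of the dictionary, Section 6 gives the computational lower bound, and Section 7 concludes. The proofs are in the supplementary materials.

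## 2. Related works

Many practical accelerations of matched-filtering exist. They include SVD compression [8], group matching [9], coarse-to-fine search [10], spline interpolation of a coarse dictionary [11] and locally convergent dictionary-free solvers [12]. To our knowledge none has a guarantee of global optimality in near-linear time. General search structures do have guarantees, but their bounds are exponential in the doubling dimension $\dim_D$. This holds for cover trees and navigating nets [5, 6], and for the recent graph-based structure of [7], which uses $\epsilon^{-O(\dim_D)}\log d$ distance evaluations.

The closest algorithmic precedent is the fast nonlinear Fourier transform of Wahls and Poor [13], which multiplies transfer matrices depending on one spectral parameter along a binary tree. Trading the length of a time block against the width of a parameter cell is the principle of butterfly algorithms [14]. We use both ideas. Obtaining low-rank approximations from holomorphic extensions is standard for parametric PDEs [15], and covering polynomial images by counting cells is standard in real algebraic geometry [16]. The slow build-up of phase under random pulses is familiar from motional narrowing and random decoupling [17].

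What we add is a determination of the complex neighbourhoods on which Bloch dynamics stay controlled, for arbitrary and for randomized excitations. This leads to the algorithm and to geometric bounds whose sharpness we then examine.

Our hardness proof uses Plaisted's Chinese-remainder encoding of clauses by sparse polynomials [18] and Williams' splitting of the variables [19]. Nearest neighbour search is known to be SETH-hard for unrestricted datasets [20]. Here the dataset has to consist of the responses of one spin to a sequence much shorter than the size of the dataset.

## 3. MRF imaging model

The measurements are $Y=\mathcal A(X_0)+\text{noise}$, where $\mathcal A$ is linear and $X_0\in\mathbb C^{n\times L}$ has one row per voxel. Each row is a non-negative multiple of a Bloch response.

### 3.1. Bloch dynamic model

Fix integers $p,q\ge0$, $s\ge1$ and $W\ge2$, with $P:=p+q\ge1$. After an affine rescaling of their ranges, the parameters are
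$$\theta=(r,\omega)\in\Theta:=[0,1]^p\times[0,1]^q .$$
We call the $r_i$ dissipative and the $\omega_j$ conservative.

**Definition 3.1.** A *Bloch-type model* evolves a state $m\in\mathbb R^s$ from a fixed $m_0$ through $L\ge2$ frames. Each frame has at most $W$ stages. A stage is the unit-time flow of
$$\dot m=\Big(G_0-\sum_i r_i\Gamma_i+\sum_j\omega_jS_j\Big)m+f_0+\sum_ir_if_i, \tag{3.1}$$
where $G_0+G_0^T\preceq0$, $\Gamma_i=\Gamma_i^T\succeq0$ and $S_j=-S_j^T$. These coefficients may change arbitrarily between stages. The response $\mathcal B(\theta)\in\mathbb C^L$ has entries $\mathcal B_t(\theta)=c_t^Tm_t$, where $m_t$ is the state after frame $t$ and $c_t\in\mathbb C^s$. All coefficients, $m_0$ and the $c_t$ have norm at most $W$.

Write $[v]$ for the matrix of $x\mapsto v\times x$, and $R_j(\phi)=\exp(\phi[e_j])$.

**Example 3.2.** In a *single-spin model*, $s=3$, $c_t=(1,i,0)^T$, and a frame consists of a free stage, a pulse and another free stage. The matrix in (3.1) is
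$$\phi(\omega)[e_3]-\operatorname{diag}(\lambda_\perp(r),\lambda_\perp(r),\lambda_\parallel(r))$$
for a free stage and $[a_t(\omega)]$ for a pulse. All these functions are affine, and $a_t(\omega)\in\mathbb R^2\times\{0\}$.

This covers the balanced SSFP sequences of [1, 2], with arbitrary bounded flip angles, RF phases and repetition times. There $1/T_1$ and $1/T_2$ are dissipative and $B_0$ is conservative. Transmit fields and gradient-encoded velocities are also conservative.

**Definition 3.3.** A single-spin model is *randomized* if its free stages are deterministic, the maps $a_1,\dots,a_L$ are independent, and each $a_t$ has the same law as $-a_t$. We also require non-degeneracy: for every $\omega\in[0,1]^q$, any $W$ consecutive frames include one with
$$\big|\mathbb E\cos\|a_t(\omega)\|\big|\le1-1/W. \tag{3.2}$$

For example, one may attach independent random signs to a given list of flip angles. Condition (3.2) then asks that, at bounded gaps, the actual flip angle stays away from multiples of $\pi$.

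Relaxation limits how long the state remembers its past. Define the *damping* of a stage as the least eigenvalue of $-(G_0+G_0^T)/2$. We call $M\in[1,L]$ a *memory length* if the dampings over any $j$ consecutive frames sum to at least $j/M-1$. The choice $M=L$ is always valid. If frames last at least $\tau$ and all relaxation times are at most $T$, one can take $M=\min\{L,\lceil T/\tau\rceil\}$.

### 3.2. Matched-filtering

Let $\mathcal K=\{\gamma\mathcal B(\theta):\gamma\ge0,\ \theta\in\Theta\}$. We assume throughout a known *signal level* $b\in(0,1]$ with $\|\mathcal B(\theta)\|\ge b$ on $\Theta$.

**Definition 3.4.** For $0<\epsilon\le1/2$, an *$\epsilon$-match* of $z\in\mathbb C^L$ is a pair $(\hat\gamma,\hat\theta)\in[0,\infty)\times\Theta$ such that
$$\|z-\hat\gamma\mathcal B(\hat\theta)\|^2\le\min_{x\in\mathcal K}\|z-x\|^2+\epsilon^2\|z\|^2. \tag{3.3}$$

The query $z$ is arbitrary. Up to the last term, an $\epsilon$-match fits it at least as well as exhaustive search in any dictionary sampled from $\Theta$. We put
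$$\ell:=\log_2\frac{L}{b\,\epsilon}.$$

Unless stated otherwise, $C$ denotes a constant depending only on $p,q,s,W$, whose value may change between occurrences. Running times count bit operations on a random access machine. Queries are scaled so that $1/2\le\|z\|\le1$, and our algorithm reads $O(\ell^2)$ digits of each input number.

## 4. Accelerated matched-filtering without a dictionary

We treat two cases together by means of an exponent $\chi$.

- **Case $\chi=1$:** any Bloch-type model.
- **Case $\chi=1/2$:** a randomized model. Statements then hold on a single event of probability at least $1-L^{-10}$, which depends on neither $z$ nor $\epsilon$.

### 4.1. Multiscale cells

Let $H=\lceil\log_2L\rceil$. At level $h\in\{0,\dots,H\}$ we partition the axes of $\Theta$ as follows.

- A dissipative axis is cut into $[0,2^{-h}]$ and the two halves of each interval $[2^{-i-1},2^{-i}]$, $0\le i<h$.
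- A conservative axis is cut into $N_h$ equal intervals. Here $N_h$ is the least power of two with $N_h\ge C_0\min(2^h,M)^\chi$, and $C_0$ is a large constant.

Products of these intervals are the level-$h$ *cells*. The partitions are nested, and level $h$ has $(2h+1)^pN_h^q$ cells. Each cell is parametrized affinely, axis by axis, by a *local coordinate* $u\in[-1,1]^P$, which we also allow to be complex.

A frame acts as $m\mapsto U_tm+v_t$, where $U_t$ and $v_t$ are entire functions of $\theta$. For an interval $I$ of frames, let $U_I$ be the time-ordered product of the $U_t$. All our upper bounds rest on the following estimate.

**Proposition 4.1.** *In either case, if $C_0$ is large enough, then for every level $h$, every level-$h$ cell and every interval $I$ of at most $2^h$ frames,*
$$\|U_I\|\le L^C\qquad\text{for all }u\in\mathbb C^P\text{ with }\|u\|_\infty\le3 .$$

### 4.2. The algorithm

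Append a coordinate $1$ to the state and a coordinate $0$ to $c_t$. Put $x_0=(m_0,1)$ and
$$T_t=\begin{pmatrix}U_t&v_t\\0&1\end{pmatrix},\qquad g_t=\operatorname{Re}(\bar z_tc_t)^TT_t,\qquad Q_t=T_t^T\operatorname{Re}(\bar c_tc_t^T)\,T_t .$$
For an interval $I$ followed by an adjacent interval $J$, define
$$T_{I\cup J}=T_JT_I,\qquad g_{I\cup J}=g_I+g_JT_I,\qquad Q_{I\cup J}=Q_I+T_I^TQ_JT_I . \tag{4.1}$$
For the full interval and real $\theta$ this gives
$$\|z-\gamma\mathcal B(\theta)\|^2-\|z\|^2=\gamma^2x_0^TQ_{[1,L]}x_0-2\gamma\,g_{[1,L]}x_0 . \tag{4.2}$$

The level-$h$ *blocks* are the non-empty sets $\{j2^h+1,\dots,(j+1)2^h\}\cap[1,L]$. If one half of a block is empty, it has $T=\mathrm{Id}$, $g=0$ and $Q=0$.

> **Algorithm 1** (multiscale matched-filter)
>
> 1. Set $k=\lceil C\ell^2\rceil$.
> 2. For each frame and each level-0 cell, approximate $(T_t,g_t,Q_t)$ by polynomials of degree less than $k$ in the local coordinate.
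> 3. For $h=1,\dots,H$, each level-$h$ block and each level-$h$ cell:
>    - take the polynomials of the two half-blocks on the enclosing level-$(h-1)$ cell, and rewrite them in the new local coordinate;
>    - merge them by (4.1), discard the terms of degree at least $k$, and round the coefficients.
> 4. On each level-$H$ cell, minimize the resulting polynomial approximation of (4.2) over $(\gamma,u)\in[0,1/b]\times[-1,1]^P$, to within $\epsilon^2/16$.
> 5. Return the best pair found.

**Theorem 4.2.** *In either case, Algorithm 1 computes an $\epsilon$-match of every query, without preprocessing, in time*
$$L\,M^{\max(0,\;\chi q-1)}\,\ell^{C}.$$
*In particular, the time is $L\ell^C$ for every model with $q\le1$, and with probability at least $1-L^{-10}$ for every randomized model with $q\le2$.*

**Remark 4.3.** The parameter grid has disappeared from the cost. Each further dissipative parameter contributes only a power of $\ell$. The constants are large, however, and we claim no practical speed-up at present sequence lengths.

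### 4.3. Consequence for reconstruction

BLIP starts at $X^0=0$, forms $Z^j=X^j-\mu\mathcal A^H(\mathcal A(X^j)-Y)$, and obtains $X^{j+1}$ by matching the rows of $Z^j$.

**Corollary 4.4.** *In either case, assume that*
$$\alpha\|X-X'\|^2\le\|\mathcal A(X-X')\|^2\le\beta\|X-X'\|^2\qquad\text{for all }X,X'\in\mathcal K^n,$$
*with $0<\alpha\le\beta<2\alpha$. Let $X_0\in\mathcal K^n$, $w=\|Y-\mathcal A(X_0)\|$, $\mu=1/\beta$ and $\tau>0$. Use Algorithm 1 with $\epsilon=\min\{1/2,\tau/\|Z^j\|\}$ in iteration $j$. Then*
$$\|X^j-X_0\|\le\rho^j\|X_0\|+\frac{\sqrt2\,\tau+2\sqrt\beta\,w/\alpha}{1-\rho},\qquad\rho=\sqrt{\beta/\alpha-1},$$
*and the matches of one iteration cost $nLM^{\max(0,\chi q-1)}\ell^C$.*

**Remark 4.5.** The spectral norm of $\mathcal A$, which reflects the undersampling, enters the cost only through $\log\|Z^j\|$. The guarantee in [1] instead needs a relative search error $\epsilon=O(\alpha/\|\mathcal A\|^2)$, and its search bound contains the term $(1/\epsilon)^{O(\dim_D)}$.

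## 5. Dimension of the fingerprint dictionary

A *dictionary* is a finite set $D$ of normalized responses $\mathcal B(\theta)/\|\mathcal B(\theta)\|$. As in [1], $\dim_D(D)$ is the least integer such that every ball of $D$ is covered by $2^{\dim_D(D)}$ balls of half its radius centred in $D$.

**Theorem 5.1.** *In either case:*

(a) *Some subspace of $\mathbb C^L$ of dimension at most $M^{\chi q}\ell^C$ lies within distance $\epsilon$ of every normalized response.*

(b) *Every dictionary whose atoms are at least $\epsilon$ apart satisfies*
$$\dim_D(D)\le\chi q\log_2M+C\log_2\ell .$$

*For $\chi=1$ the constant does not depend on the state dimension $s$.*

**Remark 5.2.** Since $s$ is unrestricted, the theorem covers gradient-spoiled sequences, modelled by any finite ensemble of spins. Their $(T_1,T_2)$ dictionaries thus have polylogarithmic numerical rank for every choice of flip angles. This is consistent with the observation in [1, 8] that they compress much better than dictionaries containing $B_0$.

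The next theorem shows that the logarithmic growth does occur.

**Theorem 5.3.**

(a) *Consider a single spin with $m_0=-e_3$ and no relaxation, whose frames are*
$$R_3(\varphi/2)R_1(\alpha_t)R_3(\varphi/2),$$
*where $\varphi\in[\pi/6,\pi/3]$ is the off-resonance angle. Let the flip angles $\alpha_t$ be i.i.d. with a fixed, bounded, symmetric law that has a density. There is $c>0$ depending on this law such that, for large $L$ and with probability at least $1-L^{-10}$, some dictionary of $d\ge c\sqrt L/\log^2L$ atoms has Gram matrix satisfying*
$$\sum_{j\ne i}|G_{ij}|\le1/4\qquad\text{for all }i. \tag{5.1}$$
*This dictionary has $\dim_D(D)\ge\frac12\log_2L-O(\log\log L)$. Every subspace within distance $1/2$ of all its atoms has dimension at least $3d/5$.*

(b) *Let $q\ge1$, let $N>4q$ be prime and let $L=4qN$. There is a non-relaxing single-spin model with $q$ conservative parameters, and $W$ depending only on $q$, that has a dictionary with $\dim_D(D)\ge q\log_2N$.*

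*In both dictionaries all distances between distinct atoms lie in $(1,2)$.*

**Remark 5.4.** On these dictionaries the cover tree of [1] degenerates. Its covering radii below the root are less than 1, so every atom is a child of the root and every search visits all atoms. Long relaxation times are necessary for this. For a fixed finite range of relaxation times and a fixed minimal frame duration, $M$ is bounded, and Theorem 5.1 confirms the expectation of [1] up to the term $C\log_2\ell$.

## 6. Optimality of the exponent

For $q\le1$, Theorem 4.2 is within a factor $\ell^C$ of the time needed to read the query. For larger $q$ we use the Strong Exponential Time Hypothesis (SETH) [21]. It states that there is no $\delta>0$ such that, for every clause width $w$, satisfiability of $w$-CNF formulas with $n_0$ variables is decidable in time $O(2^{(1-\delta)n_0})$.

**Theorem 6.1.** *Assume SETH, and fix $q\ge2$, $0<\eta<1$ and $C_1\ge1$. Consider single-spin models with $q$ conservative parameters, $b=1/2$ and a sufficiently large constant $W$. No deterministic algorithm preprocesses every such model in time $O(L^{C_1})$ and then computes a $(1/L)$-match of every query in time $O(L^{q-\eta})$.*

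*For $q=2$ this holds already for balanced sequences with constant repetition time and unknowns $(T_1,T_2,B_0,B_1)$, when the parameter ranges are part of the model.*

**Remark 6.2.** The hard sequences are specially designed and have long relaxation times. In the last assertion they also have narrow field ranges. The queries in the proof are non-adaptive, so the bound also applies to the average time per query in batches of at most $L^{C_1}$. Batch methods, such as the dual trees suggested in [1], therefore cannot improve the worst-case exponent at this accuracy.

## 7. Conclusions and future directions

The cost of matched-filtering is governed by the conservative parameters and by the randomness of the excitation. Table 1 summarizes the standard cases.

| Unknowns | Excitation | Time per match | Numerical rank | Doubling dimension |
|---|---|---|---|---|
| $T_1,T_2$ | any | $L$ | $1$ | $0$ |
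| $T_1,T_2,B_0$ | any | $L$ | $L$ | $\log_2L$ |
| $T_1,T_2,B_0$ | randomized | $L$ | $\sqrt L$ | $\frac12\log_2L$ |
| $T_1,T_2,B_0,B_1$ | any | $L^2$ | $L$ | $2\log_2L$ |
| $T_1,T_2,B_0,B_1$ | randomized | $L$ | $L$ | $\log_2L$ |

*Table 1. Upper bounds for single-spin models with $M=L$. Factors $\ell^C$ are omitted from the time and the rank, and a term $C\log_2\ell$ from the dimension.*

We do not know whether the exponent $q/2$ is optimal for randomized models with $q\ge3$. Theorem 6.1 concerns accurate matches of arbitrary queries, and it leaves room for faster reconstruction from coarse matches. A practical version of Algorithm 1 would need adaptive degrees and a cheaper final minimization.

## Supplementary materials

## A. Proofs of the results in Sections 4–6

### A.1. Proof of Proposition 4.1

Fix a level-$h$ cell, an interval $I$ of $j\le2^h$ frames, and a complex $u$ with $\|u\|_\infty\le4$. Put $\eta=2/N_h$.

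The halves of $[2^{-i-1},2^{-i}]$ have half-width $2^{-i-3}$, and their centres are $5$ and $7$ times this number. Their four-fold discs therefore lie in the right half-plane. Taking the interval $[0,2^{-h}]$ into account, we have in every coordinate
$$\operatorname{Re}r\ge-2^{1-h},\qquad|\operatorname{Im}\omega|\le\eta . \tag{A.1}$$

**Case $\chi=1$.** By (A.1), the matrix of a stage with damping $\lambda$ has Hermitian part at most $(-\lambda+pW2^{1-h}+qW\eta)\mathrm{Id}$. The norm of $e^G$ is at most the exponential of the largest eigenvalue of the Hermitian part of $G$. Hence
$$\log\|U_I\|\le1-j/M+C'(1+j/N_h),$$
where $C'$ depends only on $p,q,W$. If $C_0\ge C'$, then $C'j/N_h\le j/\min(2^h,M)\le1+j/M$. Thus $\|U_I\|\le e^{C'+2}$.

**Case $\chi=1/2$.** We absorb the growth of first order in $\eta$ into a change of norm. Let
$$\Sigma=i[e_3],\qquad\Pi_\kappa=\mathrm{Id}+\kappa\Sigma\quad(\kappa\in\mathbb R).$$
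The matrix $\Sigma$ is Hermitian with eigenvalues $0,\pm1$. Until (A.3), constants do not depend on $C_0$, and $\eta\le2/C_0$ is as small as we wish.

We claim that the linear part $V$ of each stage satisfies, for $|\kappa|\le1/4$,
$$\mathbb E\,V^H\Pi_\kappa V\preceq e^{-2\lambda+C2^{-h}}\big(1+C(\eta^2+\kappa^2)\big)\,\Pi_{\sigma\kappa+\zeta}. \tag{A.2}$$
Here $\zeta$ is a deterministic number with $|\zeta|\le C\eta$. The factor $\sigma$ equals $1$ for a free stage and $\sigma_t:=\mathbb E\cos\|a_t(\operatorname{Re}\omega)\|$ for a pulse.

*Free stage.* We have $V=E\exp(\phi[e_3])$, where $E$ is diagonal, commutes with $\Sigma$, and has norm at most $e^{-\lambda+C2^{-h}}$. Therefore
$$V^H\Pi_\kappa V=E^HE\,\exp(2\operatorname{Im}\phi\;\Sigma)\,\Pi_\kappa .$$
The three factors are positive and commute. The product of the last two is $\Pi_{\kappa+2\operatorname{Im}\phi}+O(\eta^2+\kappa^2)$. Since $\Pi_{\kappa+2\operatorname{Im}\phi}\succeq\mathrm{Id}/2$, this gives (A.2).

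*Pulse.* Here $\lambda=0$. Write $a_t(\omega)=a'+ia''$ with real transverse vectors $a',a''$, so that $\|a''\|\le C\eta$. Let $V_0=\exp[a']$, a real rotation. Duhamel's formula gives
$$V=V_0\big(\mathrm{Id}+i[y]+O(\eta^2)\big),\qquad y=\int_0^1e^{-x[a']}a''\,dx\in\mathbb R^3 .$$
Since $i[y]$ is Hermitian and $V_0^T[e_3]V_0=[V_0^Te_3]$,
$$V^H\Pi_\kappa V=\mathrm{Id}+i\big[2y+\kappa V_0^Te_3\big]+O(\eta^2+\kappa^2).$$
Let $Z=\operatorname{diag}(-1,-1,1)$. Replacing $a_t$ by $-a_t=Za_t$ replaces $y$ by $Zy$ and $V_0^Te_3$ by $ZV_0^Te_3$. By symmetry of the law, the expectations of both vectors are multiples of $e_3$. Also $e_3^TV_0^Te_3=\cos\|a'\|$. This proves (A.2) with $\zeta=2\mathbb Ey_3$.

*Iteration.* By independence we may apply (A.2) to the stages of $I$ from last to first, starting with $\kappa=0$. The point $\operatorname{Re}\omega$ is within $\eta$ of the centre of the cell in each coordinate. So for large $C_0$, (3.2) shows that any $W$ consecutive frames include one with $|\sigma_t|\le1-1/(2W)$. All factors satisfy $|\sigma|\le1$.

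Summing a geometric series, the recursion $\kappa\mapsto\sigma\kappa+\zeta$ keeps $|\kappa|\le C\eta\le1/4$. It follows that
$$\mathbb E\|U_I\|^2\le\operatorname{tr}\mathbb E\,U_I^HU_I\le C\exp(-2j/M+Cj\eta^2). \tag{A.3}$$
We have $\eta^2\le4/(C_0^2\min(2^h,M))$. For large $C_0$ this gives $Cj\eta^2\le1+j/M$, so (A.3) is bounded by a constant.

*Uniformity.* By Cauchy's formula, $\sup_{\|u\|_\infty\le3}\|U_I\|$ is at most $4^P$ times the average of $\|U_I\|$ over the torus $|u_1|=\dots=|u_P|=4$. Its expectation is therefore at most $C$. There are at most $L^C$ choices of level, cell and interval. Markov's inequality and a union bound complete the proof. ∎

### A.2. Proof of Theorem 4.2

**Bounds on the exact functions.** Fix a block and a cell of the same level. On $\|u\|_\infty\le3$ we have $\|v_t\|\le C$. For a subinterval $J$ of the block, the affine part of $T_J$ is a sum of at most $L$ terms $U_{J'}v_t$ with $J'\subseteq J$. Proposition 4.1 gives $\|T_J\|\le L^C$. Expanding (4.1) into single frames, the functions $g$ and $Q$ of the block are also bounded by $L^C$.

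For a matrix-valued power series $f=\sum_\nu f_\nu u^\nu$, put $\|f\|_*=\sum_\nu\|f_\nu\|$. This norm is submultiplicative and dominates the supremum on $[-1,1]^P$. It does not increase under truncation. It also does not increase on passing to the local coordinate of a subcell, because the substitutions have the form $u_i=\xi+\xi'u_i'$ with $|\xi|+|\xi'|\le1$.

Cauchy's estimate gives $\|f_\nu\|\le L^C3^{-|\nu|}$ for $f\in\{T,g,Q\}$. Moreover $\sum_{|\nu|\ge k}3^{-|\nu|}\le3^P2^{-k}$. Hence there is $K=L^C$ such that
$$\|f\|_*\le K,\qquad\sum_{|\nu|\ge k}\|f_\nu\|\le K2^{-k}. \tag{A.4}$$

**Error propagation.** Let $\delta_h$ be the largest $\|\cdot\|_*$-error of a polynomial stored at level $h$.

At level 0, the augmented matrix of a stage is an affine polynomial of $\|\cdot\|_*$-norm at most $C$. The first $k$ terms of its exponential series have error at most $e^{2C}2^{-k}$. A frame involves a bounded number of such factors. Using $O(k)$ digits of the data, and truncating, we obtain $\delta_0\le C2^{-k}$.

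Suppose $\delta_h\le1$. Each product in (4.1) has at most three factors, each of norm at most $2K$. Merging therefore produces error at most $13K^2\delta_h$. Truncation adds at most $K2^{-k}$ by (A.4), and rounding to $O(k)$ digits adds at most $2^{-k}$. Thus
$$\delta_{h+1}\le13K^2\delta_h+2K2^{-k}.$$
By induction $\delta_h\le2^{C(\log_2L)^2-k}$ for all $h\le H$, provided this bound is at most 1. If the constant in $k$ is large enough, that proviso holds and the polynomial in step 4 differs from (4.2) by at most $C\delta_H/b^2\le\epsilon^2/16$.

An optimal $\gamma$ is at most $\|z\|/b\le1/b$. The returned pair is therefore optimal to within $3\epsilon^2/16\le\epsilon^2\|z\|^2$.

**Cost.** Each stored polynomial has $O(k^P)$ coefficients of $O(k)$ bits. One pair of a block and a cell thus costs $\ell^C$. At level $h$ the number of such pairs is
$$\lceil L2^{-h}\rceil(2h+1)^pN_h^q\le L2^{-h}\min(2^h,M)^{\chi q}\ell^C\le LM^{\max(0,\chi q-1)}\ell^C .$$

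For step 4 we use Renegar's theorem [22]. For a fixed number of real variables, feasibility of a system of rational polynomial inequalities is decidable in time polynomial in their number, degree and bit length. We may assume that $b$ is a power of two.

Bisection first finds a feasible upper threshold within $\epsilon^2/32$ of the minimum. We then halve the box repeatedly, keeping a half on which the threshold is feasible. The gradient of the polynomial is at most $2^{C\ell}$, so after $O(\ell)$ halvings the centre of the box is optimal to within $\epsilon^2/16$. Each top-level cell therefore costs $\ell^C$. Summing over the levels proves the theorem. ∎

### A.3. Proof of Corollary 4.4

Summing (3.3) over the voxels gives
$$\|X^{j+1}-Z^j\|^2\le\min_{X\in\mathcal K^n}\|X-Z^j\|^2+\tau^2 .$$
For projections of this precision, exact gradients and $(2\alpha)^{-1}<\mu\le\beta^{-1}$, [4, Theorem 1] gives
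$$\|X^j-X_0\|\le\rho^j\|X_0\|+\frac{\tau/\sqrt{\mu\alpha}+2\sqrt\beta\,w/\alpha}{1-\rho},\qquad\rho=\sqrt{\frac1{\mu\alpha}-1}.$$
Substitute $\mu=1/\beta$. The cost follows from Theorem 4.2. ∎

### A.4. Proof of Theorem 5.1

There are at most $M^{\chi q}\ell^C$ cells at level $H$. On each of them, the argument leading to (A.4) gives a polynomial map $\widetilde{\mathcal B}$ of degree less than $k=O(\ell)$ with
$$\|\mathcal B-\widetilde{\mathcal B}\|\le b\epsilon/8\qquad\text{on }[-1,1]^P .$$
For $\chi=1$ this argument uses only operator norms, so its constants do not involve $s$. A normalized response $x=\gamma\mathcal B$ has $\gamma\le1/b$. It is therefore within $\epsilon/8$ of $\tilde x=\gamma\widetilde{\mathcal B}(u)$.

(a) Take the span, over all cells, of the at most $k^P$ coefficient vectors of $\widetilde{\mathcal B}$.

(b) Consider a ball of $D$ of radius $2\rho$. We may assume $\rho\ge\epsilon/2$, since otherwise the ball is a single atom. Assign each atom to a cell containing a parameter of that atom, and fix one cell.

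The corresponding points $\tilde x$ lie in a real subspace of dimension $K\le k^P$. Within it they lie in a cube of side $5\rho$. Cut this cube into cubes of diameter at most $\rho/2$, using $O(K^{3/2})$ hyperplanes. Each hyperplane pulls back to a polynomial of degree at most $k$ in $(\gamma,u)\in\mathbb R^{P+1}$.

By [23], $J$ real polynomials of degree at most $k$ in a fixed number $P+1$ of variables realize $O((Jk)^{P+1})$ sign vectors in $\{-,0,+\}^J$. Here this number is at most $\ell^C$. Two atoms with the same sign vector are at distance at most $\rho/2+\epsilon/4\le\rho$. Choosing one atom for each cell and each sign vector that occurs, we cover the ball by $M^{\chi q}\ell^C$ balls of radius $\rho$. ∎

### A.5. Proof of Theorem 5.3

Suppose $d$ unit vectors have pairwise inner products of modulus at most $1/4$. Their distances then lie in $(1,2)$. A ball of radius 2 about one of them contains all of them, while a ball of radius 1 contains only its centre. Hence their doubling dimension is at least $\log_2d$.

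**(a)** Constants in this part depend on the law of $\alpha_t$. Put $y_t(\varphi)=R_3(-\varphi/2)m_t$. Then
$$y_t=R_1(\alpha_t)R_3(\varphi)y_{t-1},\qquad\mathcal B_t=e^{i\varphi/2}(1,i,0)\,y_t .$$
Fix $\varphi,\varphi'$, and give real $3\times3$ matrices the Frobenius norm. If $\varphi\ne\varphi'$, let $X_t=y_t(\varphi)y_t(\varphi')^T$ and $\Delta=|\varphi-\varphi'|$. If $\varphi=\varphi'$, let $X_t=y_ty_t^T-\mathrm{Id}/3$ and $\Delta=1$, and work within the invariant space of traceless matrices.

In both situations the expectation of $X_t$ given the earlier pulses is $\mathcal P\mathcal RX_{t-1}$, where
$$\mathcal RX=R_3(\varphi)XR_3(\varphi')^T,\qquad\mathcal PX=\mathbb E\,R_1(\alpha_1)XR_1(\alpha_1)^T .$$

*Contraction.* The map $\mathcal R$ is an isometry. The map $\mathcal P$ is the identity on the space $\mathcal V$ of matrices
$$X=\begin{pmatrix}x_1&0&0\\0&x_2&-x_3\\0&x_3&x_2\end{pmatrix}.$$
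It preserves $\mathcal V^\perp$, where its norm is at most $\max_{j=1,2}|\mathbb Ee^{ij\alpha_1}|<1$. For $X\in\mathcal V$ and $X'=\mathcal RX$, direct multiplication gives
$$X'_{13}=x_3\sin\varphi,\qquad X'_{21}+X'_{12}=(x_1-x_2)\sin(\varphi+\varphi'),\qquad X'_{21}-X'_{12}=(x_1+x_2)\sin(\varphi-\varphi').$$
Hence $\operatorname{dist}(\mathcal RX,\mathcal V)\ge c\Delta\|X\|$ for $X\in\mathcal V$. When $\varphi=\varphi'$ this uses the trace condition $x_1+2x_2=0$.

For an arbitrary unit $X$, put $d_1=\operatorname{dist}(X,\mathcal V)$ and $d_2=\operatorname{dist}(\mathcal R\mathcal PX,\mathcal V)$. The preceding bound gives $d_2\ge c\Delta(1-d_1)-d_1$. The contraction on $\mathcal V^\perp$ gives $\|\mathcal P\mathcal R\mathcal PX\|^2\le1-c(d_1^2+d_2^2)$. Together they yield
$$\|(\mathcal P\mathcal R)^2\|\le1-c\Delta^2 . \tag{A.5}$$

*Concentration.* Let $\xi_t$ be the real or the imaginary part of $(1,-i,0)X_t(1,i,0)^T$, so that $|\xi_t|\le2$. Put $J=\lceil C\Delta^{-2}\log L\rceil$, and suppose $J\le L$. For $t>J$, (A.5) shows that the conditional expectation of $\xi_t$ given the first $t-J$ pulses has modulus at most $1/L$.

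After subtracting these conditional expectations, the terms with $t>J$ in each residue class modulo $J$ are bounded martingale differences. Azuma's inequality and a union bound over the classes give, with probability at least $1-L^{-12}$,
$$\Big|\sum_t\xi_t\Big|\le2J+1+C\sqrt{LJ\log L}\le C\sqrt L\,\Delta^{-1}\log L . \tag{A.6}$$

Choose the $\varphi_i$ equally spaced in $[\pi/6,\pi/3]$, with spacing $C'\log^2L/\sqrt L$. For large $L$, the condition $J\le L$ holds for all pairs. Moreover (A.6) holds for all pairs, including equal ones, with probability at least $1-L^{-10}$. On this event $\|\mathcal B(\varphi_i)\|^2=(2/3+o(1))L$ and
$$|G_{ij}|\le\frac{C}{C'\,|i-j|\log L}\qquad(i\ne j).$$
A large $C'$ gives (5.1).

Finally, (5.1) implies $\|G\|\le5/4$. The squared norms of the projections of the atoms onto a subspace of dimension $d'$ therefore sum to at most $5d'/4$. If the subspace is within $1/2$ of every atom, this sum is at least $3d/4$. Hence $d'\ge3d/5$.

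**(b)** Start at $e_1$ and use no pulses. Split the frames into $4q$ runs of length $N$. In run $j$, let each frame rotate about $e_3$ by the angle $2\pi\langle v_j,\omega\rangle$, where $v_j=(1,j,\dots,j^{q-1})$. Take the $N^q$ atoms with $\omega=x/N$, $x\in\{0,\dots,N-1\}^q$.

For $x\ne x'$, run $j$ contributes zero to the inner product unless $\langle v_j,x-x'\rangle\equiv0\pmod N$. This expression is a non-zero polynomial in $j$ of degree less than $q$ over $\mathbb F_N$. It vanishes for at most $q-1$ runs, so the normalized inner product has modulus less than $1/4$. ∎

### A.6. Proof of Theorem 6.1

Suppose that such an algorithm exists. Take a $w$-CNF formula with $n_0$ variables and no repeated clauses, where $n_0$ is large. Choose a constant integer $\varrho\ge6w+6$ such that
$$(q-\eta)(\varrho+6w+6)\le(q-\eta/2)\varrho . \tag{A.7}$$
Put
$$c=\frac1{4(C_1+q)},\qquad\nu=\Big\lfloor\frac{cn_0}{\varrho}\Big\rfloor,\qquad S=2^{(w+1)\nu}.$$
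Choose distinct primes $n_1,\dots,n_\varrho\in[2^\nu,2^{\nu+1}]$, and let $N=\prod_in_i$ and $L=S^6N$.

**Step 1: from clauses to a sparse trigonometric polynomial.** Select $q\varrho$ disjoint groups of $\nu$ variables, indexed by pairs $(j,i)$. A point $x\in\mathbb Z_N^q$ assigns to group $(j,i)$ the lowest $\nu$ bits of $x_j\bmod n_i$. By the Chinese remainder theorem every assignment to the groups arises in this way. We make one query for each assignment to the other $n_0-q\varrho\nu$ variables.

Fix such an assignment, and let $V(x)$ count the violated clauses. Each clause depends on at most $w$ residues. Its indicator therefore has at most $2^{w(\nu+1)}$ non-zero Fourier coefficients, each of modulus at most 1. There are only polynomially many clauses, so
$$V(x)=\sum_Kv_Ke^{2\pi i\langle K,x\rangle/N},\qquad\sum_K|v_K|\le S .$$
The frequencies $K\in\{0,\dots,N-1\}^q$ belong to a list of size at most $(q\varrho)^w2^{w(\nu+1)}$, which does not depend on the fixed assignment. For $\xi\in\mathbb R^q$ define
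$$\Psi(\xi)=\frac12-\operatorname{Re}\sum_Kv_Ke^{i\langle K,\xi\rangle}-5qS^2\sum_{j=1}^q(1-\cos N\xi_j).$$

If the assignment extends to a satisfying one, then $\max\Psi\ge1/2$. Otherwise $V\ge1$ everywhere. In that case write $\xi=(2\pi x+u)/N$ with $x$ integral and $|u_j|\le\pi$. Using $1-\cos u_j\ge2u_j^2/\pi^2$, we get
$$\Psi(\xi)\le-\frac12+\sum_j\Big(S|u_j|-\frac{10qS^2}{\pi^2}u_j^2\Big)\le-\frac12+\frac{\pi^2}{40}<-\frac14 .$$

Collecting terms, $\Psi=\operatorname{Re}\sum_l\psi_le^{i\langle K_l,\xi\rangle}$. This sum runs over a fixed list of at most $S$ distinct frequencies in $\{0,\dots,N\}^q$, and $\sum_l|\psi_l|=O(S^2)$. Direct summation computes the coefficients to $O(\log L)$ digits in time $S^2\operatorname{poly}(n_0)\le L$.

**Step 2: from frequencies to an excitation.** We construct one model of length $L$, distinct frames $t_l$, and a map $\theta\mapsto\xi(\theta)$ which is onto modulo $2\pi$, such that
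$$\mathcal B_{t_l}(\theta)=e^{i\langle K_l,\xi(\theta)\rangle}+O(S^{-3})\qquad\text{uniformly on }\Theta. \tag{A.8}$$
This also guarantees the signal level $b=1/2$.

*General $q$.* Start at $e_1$ and set $\xi=2\pi\omega$. Use frames $R_3(\langle v,\xi\rangle)$ with $v\in\{-1,0,1\}^q$ to walk through the list of frequencies. This takes at most $S(N+1)$ frames and gives (A.8) exactly.

*Off-resonance and transmit field.* Put $J=S^4$. Let the off-resonance angle per frame be $\varphi\in[0,2\pi/J]$, and let $B_1\in[1,1+8/J]$. The available frames are
$$R_3(\varphi/2)\,R_j(B_1\alpha)\,R_3(\varphi/2),\qquad j\in\{1,2\},\quad|\alpha|\le\pi .$$
Each of them is within $O(1/J)$ of the ideal rotation $R_j(\alpha)$. We use two kinds of trains.

A train of $k$ frames with $\alpha=0$ equals $R_3(k\varphi)$.

For the second kind, take $j=1$ and $\alpha=\pi/2$, and put $\vartheta=B_1\pi/4$. The unit quaternion of this frame has scalar part $\cos\vartheta\cos(\varphi/2)$ and vector part $(\sin\vartheta,\,0,\,\cos\vartheta\sin(\varphi/2))$. The frame is thus a rotation by an angle $\varphi_1=B_1\pi/2+O(J^{-2})$ about an axis within $O(1/J)$ of $e_1$. Its powers have the same axis. So a train of $k$ such frames equals $R_1(k\varphi_1)+O(1/J)$, *uniformly in $k$*.

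Enclose a train between two frames whose ideal rotations are mutually inverse, chosen so that the conjugation carries the ideal axis of the train to $\pm e_3$. This realizes any of $R_3(\pm k\varphi)$ and $R_3(\pm k\varphi_1)$ with error $O(1/J)$.

Set $\xi=(J\varphi,J\varphi_1)$. Its first coordinate covers $[0,2\pi]$. For each fixed $\varphi$, its second coordinate covers an interval of length $4\pi-o(1)$ as $B_1$ varies. Hence $\xi$ is onto modulo $2\pi$.

Start at $e_3$, and use one frame to move to $e_1$ up to $O(1/J)$. Pass from each frequency to the next by two enclosed trains, each of length at most $JN$. All factors are orthogonal, so the errors add up to $O(S/J)=O(S^{-3})$. The total length is $O(SJN)=o(L)$. This proves (A.8).

In both constructions we pad the sequence to length $L$. Unknown relaxation rates in $[0,L^{-2}]$ per frame change each readout by $O(1/L)$. So does rounding the data to $O(\log L)$ digits. Neither affects (A.8), and $\|\mathcal B\|^2\le2L$ throughout.

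**Step 3: the queries.** Put $z_{t_l}=\bar\psi_l$, and let the other entries of $z$ vanish. By (A.8),
$$F(\theta):=\operatorname{Re}\sum_t\bar z_t\mathcal B_t(\theta)=\Psi(\xi(\theta))+O(1/S).$$
If the assignment has no satisfying extension, then $F\le-1/8$ everywhere. If it has one, then $\max F\ge3/8$, and so
$$\min_{x\in\mathcal K}\|z-x\|^2\le\|z\|^2-\frac1{16L}.$$
Since $\|z\|^2=O(S^4)=o(L)$, any $(1/L)$-match then satisfies $\|z-\hat\gamma\mathcal B(\hat\theta)\|<\|z\|$. This forces $F(\hat\theta)>0$. One simulation, in time $L\log^{O(1)}L$, evaluates $F(\hat\theta)$ to within $1/20$ and distinguishes the two cases.

**Step 4: the running time.** We have $L=O(2^{(\varrho+6w+6)\nu})=O(2^{2cn_0})$, so preprocessing takes time $O(2^{n_0/2})$. As $q-\eta>1$, building, answering and checking one query costs $O(L^{q-\eta})$. By (A.7), all queries together cost
$$O\big(2^{n_0-q\varrho\nu}\,2^{(q-\eta/2)\varrho\nu}\big)=O\big(2^{(1-c\eta/2)n_0}\big).$$
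The constant $c\eta/2$ does not depend on $w$, which contradicts SETH. There are at least $2^{3n_0/4}\ge L^{C_1}$ queries, all fixed in advance, which also justifies Remark 6.2. ∎
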